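# From Bloch bands to diffusion: the spectral form factor of a weakly disordered chain of chaotic cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crystal is built from copies of one Haar-distributed $M\times M$ unitary cell, and its periodicity is broken by independent weak Brownian perturbations of the cells. There is no time-reversal symmetry. The number of cells and the number of channels between them grow as powers of $M$. For a metallic chain we prove a closed formula for the time-smoothed spectral form factor. For some $c>0$ its relative error is at most $M^{-c}$, uniformly for times between $M^{-c}$ and $M^{c}$ Heisenberg times of a cell and for scattering rates $0\le\Gamma\le M^c$ in the same units. In this range we also determine the time-smoothed spreading of a wave packet, in every dimension. The diffusion constant is the classical one multiplied by $1+2(1-e^{-\Gamma})/\Gamma^2$.

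## I. INTRODUCTION

In a crystal with a chaotic unit cell, classical and quantum transport separate at the Heisenberg time of the cell, the time needed to resolve the bands. Before it, a wave packet follows the classical diffusion. After it, the packet moves ballistically and the van Hove singularities dominate the spectral correlations. Weak disorder adds a second scale, the lifetime of a Bloch state. When the two scales are comparable, neither periodic-orbit theory nor the kinetic theory of isolated bands applies.

Dittrich, Mehlig, Schanz, Smilansky, Pollner and Vattay [1] studied this transition through the spectral form factor. They used periodic orbits below the Heisenberg time of the cell and a single-band model above it. They asked for a theory that holds on both sides at once, like that of Simons and Altshuler [2] for periodic systems without time-reversal symmetry. We give such a theory, with proofs, for a random-matrix chain in the same symmetry class.

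The cells sit at $x\in\mathbb Z_N^d$ and each carries the space $\mathbb C^M$. Channel $j$ is assigned a step $X_j\in\{0,\pm e_1,\dots,\pm e_d\}$. Each nonzero step belongs to $m$ channels, with $4dm\le M$. Let $S|x,j\rangle=|x+X_j,j\rangle$ and let $u$ be Haar distributed on $U(M)$. The periodic and the disordered evolution operators are
$$U_0=(1\otimes u)S,\qquad U_\Gamma=B_\Gamma U_0 .$$
The disorder $B_\rho$ consists of independent unitary Brownian motions, one in each cell:
$$dB_\rho=i\,dW\,B_\rho-\frac{B_\rho}{2M}\,d\rho,\qquad B_0=1,\qquad W=\bigoplus_xW_x . \tag{1}$$
Here $W_x$ is Hermitian, with $(dW_x)_{ij}(dW_x)_{kl}=M^{-2}\delta_{il}\delta_{jk}\,d\rho$. The parameter $\rho$ measures the strength of the disorder. The disorder is static: the same $U_\Gamma$ acts at every time step. We fix $d$ and $\kappa\in(0,1)$ and assume throughout that
$$m\ge M^\kappa,\qquad M^\kappa\le N\le M^{1/\kappa}. \tag{2}$$

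We write $\tau=t/M$ for the time in units of the Heisenberg time of a cell. Classically, each coordinate of the displacement has variance $2m\tau$. The conductance of a chain is therefore of order $m/N$, and its natural length parameter is $L=N/\sqrt{2m}$. The form factor of a chain, and the probability to move from cell $0$ to cell $x$, are
$$K(t)=\frac{\mathbb E|\operatorname{tr}U_\Gamma^t|^2}{NM},\qquad Q_t(x)=\frac1M\|(U_\Gamma^t)_{x0}\|_2^2 . \tag{3}$$
Subscripts $xy$ denote $M\times M$ blocks, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Two functions describe the periodic system:
$$k(q,\tau)=\frac12\int_{|1-\tau|}^{1+\tau}e^{-q^2\tau v/2}\,dv,\qquad P(q,\tau)=\frac1{2\tau}\int_{|1-\tau|}^{1+\tau}v\,e^{-q^2\tau v/2}\,dv. \tag{4}$$
Sums over $q$ run over $(2\pi/L)\mathbb Z$. In this notation, the physics literature gives the form factor in two limits.

- $\Gamma=0$. The parametric correlations of [2] give $K\approx\sum_qk(q,\tau)$. For long chains this is
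$$L\int k\,\frac{dq}{2\pi}=L\,\frac{\sqrt{1+\tau}-\sqrt{|1-\tau|}}{\sqrt{2\pi\tau}}, \tag{5}$$
with the $\sqrt\tau$ rise and the $1/\tau$ decay found in [3].
- $\tau\ll1$. The semiclassical formula of [1], with $g_T=1$ and $\delta^2=N\Gamma$, reads
$$K\approx\frac{1+(N-1)e^{-\Gamma\tau}}{N}\sum_q\tau e^{-q^2\tau/2}. \tag{6}$$

Let $P^{*n}$ be the $n$-fold convolution of $P(q,\cdot)$ in time, and define
$$P_\Gamma=e^{-\Gamma\tau}\sum_{n\ge1}\Gamma^{n-1}P^{*n},\qquad k_\Gamma=\tau^2e^{-\Gamma\tau}\sum_{n\ge1}\frac{\Gamma^n}{n}P^{*n}, \tag{7}$$
$$\mathcal K(\tau)=\sum_q\Big[e^{-\Gamma\tau}k(q,\tau)+\frac1Nk_\Gamma(q,\tau)\Big]. \tag{8}$$
Call a pair $(\Gamma,I)$ *$c$-admissible* if $0\le\Gamma\le M^c$ and $I\subset[M^{-c},M^c]$ is an interval of length $|I|\ge M^{-c}$.

**Theorem 1 (form factor).** *There is $c=c(\kappa)>0$ with the following property. Let $d=1$, assume (2), and assume the metallic condition $N\le M^{-\kappa}m$. Then, for $M$ large enough and every $c$-admissible $(\Gamma,I)$,*
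$$\Big|\frac1M\sum_{t/M\in I}K(t)-\int_I\mathcal K\,d\tau\Big|\le M^{-c}\int_I\mathcal K\,d\tau .$$

Because the error is relative, the theorem follows the whole drop of the form factor, including the times $\Gamma\tau\approx\log N$ at which the two terms of (8) exchange dominance.

**Theorem 2 (transport).** *Let $d\ge1$ and assume (2). There is $c=c(\kappa,d)>0$ such that, for $M$ large enough, every $c$-admissible $(\Gamma,I)$ and every $\alpha\in(2\pi/N)\mathbb Z^d\cap[-\pi,\pi]^d$,*
$$\mathbb E\Big|\frac1M\sum_{t/M\in I}\sum_xe^{i\alpha\cdot x}Q_t(x)-\int_IP_\Gamma\big(\sqrt{2m}\,|\alpha|,\tau\big)\,d\tau\Big|\le M^{-c}|I| .$$

The expectation stands outside the modulus, so this describes a typical individual crystal.

**Proposition 3 (long times).** *For fixed $\Gamma>0$ and $\tau\to\infty$,*
$$P_\Gamma(q/\sqrt\tau,\tau)\to e^{-\mathcal Dq^2/2},\qquad \int k_\Gamma\frac{dq}{2\pi}\sim\sqrt{\frac{\tau}{2\pi\mathcal D}},\qquad \mathcal D=1+\frac{2(1-e^{-\Gamma})}{\Gamma^2}. \tag{9}$$

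The response of the periodic system was computed in [4], and its mean square displacement in [5]. The series (7) have the form of the ladder sums of Altshuler and Shklovskii [6], with $P$ as the propagator between collisions. The predictions of [6] were proved for random band matrices in [7]. Quantum diffusion has been proved for the weakly disordered Anderson model [8, 9] and for band matrices [10], and bulk universality for finite Anderson models is treated in [11]. In those models the unperturbed resolvent is deterministic. Here the unperturbed system is itself a random matrix, probed on the scale of its level spacing, where the resolvent of a Bloch sector does not concentrate. To our knowledge, (8) has not been derived before.

We use several known tools: the hook expansion of traces [13], the first step of the Schur algorithm for Haar matrices [14], integration by parts on the group as in Stein's method [15], and random characteristics [12, 10]. A Poincaré inequality plays a role similar to its role in [9].

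Section II treats the periodic crystal, and Section III adds the disorder. Section IV proves the three statements above, and Section V compares them with [1]. One variance estimate is proved in the Appendix.

## II. THE PERIODIC CRYSTAL – CORRELATIONS BETWEEN BLOCH SECTORS

### A. Conventions

It suffices to prove the theorems with an error $M^{-c_0}$, where $c_0=c_0(\kappa,d)>0$, along every sequence of parameters for which $\Gamma$, $\sup I$, $1/\inf I$ and $1/|I|$ are at most $M^{o(1)}$. Indeed, if no $c$ worked, counterexamples for $c=1/n$ would form such a sequence. We fix such a sequence.

We write $F\prec F'$, or $F=O_\prec(F')$, if $\mathbb P(|F|>M^\delta F')\le M^{-D}$ for all $\delta,D>0$ and large $M$. The quantities we average are bounded by powers of $M$, so these bounds pass to moments and conditional moments. The small parameter is
$$\varepsilon=(N^{-1}+m^{-1/2})^{1/2},\qquad M^{-1/4}\le\varepsilon\le2M^{-\kappa/4}.$$

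Spectral parameters $z,w$ lie in the disc $|z|\le e^{-\vartheta/M}$, where $M^{-o(1)}\le\vartheta\le1$. By a net argument our bounds hold simultaneously throughout the disc. They also hold with $\vartheta/2$ in place of $\vartheta$. Hence, by Cauchy's formula, a derivative $z\partial_z$ of an analytic quantity costs a factor $M$.

For a unitary $U$ put
$$G=(1-zU)^{-1},\quad g=G-1,\quad \eta=1-|z|^2,\quad H=1+g+g^*=\eta|G|^2 .$$
On the whole crystal, let $\Pi_x$ project on cell $x$, and put $\mu_x=M^{-1}\operatorname{tr}g_{xx}$ and $\mu=\sum_x\mu_x\Pi_x$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_4$ for the Schatten norm. If $C$ is one of $G,g,G^*,g^*$, then $CC^*=C^*C\le H/\eta$, so
$$\|\Pi_xC\|_2^2\le\frac{M(1+2|\mu_x|)}\eta,\qquad \|\Pi_xC\|_4^2\le\frac{\sqrt M+2\|g_{xx}\|_2}{\eta}. \tag{10}$$
Once $\|g_{xx}\|_2\prec M\varepsilon$ is known, Hölder's inequality gives, for two such factors and any operator $O$,
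$$\|\Pi_xC\|^2\prec M^2\varepsilon,\qquad\|C\Pi_xC'\|_2\prec M^2\varepsilon,\qquad\|(COC')_{xy}\|_2\prec M^2\varepsilon\|O\|. \tag{11}$$

The operator $U_0$ is the direct sum of the Bloch matrices $U(\theta)=ue^{-i\theta\cdot X}$. Brackets $\langle\cdot\rangle_\theta$ denote the average over the $N^d$ Bloch vectors. The pair $(U(\theta),U(\theta+\alpha))$ has the law of $(U,UA)$, where $U$ is Haar on $U(M)$ and $A=e^{-i\alpha\cdot X}$. We take $\alpha\in[-\pi,\pi]^d$ and $q=\sqrt{2m}\,|\alpha|$. Summing over one component of $\alpha$ gives
$$\langle(1+q)^{-1}\rangle_\alpha\prec\varepsilon^2 . \tag{12}$$

### B. Exact correlation functions

Define the gradient by $\frac{d}{ds}F(e^{is\xi}U)|_{s=0}=\operatorname{tr}(\xi\nabla F)$. The Laplacian of $U(M)$ satisfies
$$\mathbb E[(-\Delta F)\overline{F'}]=\mathbb E\operatorname{tr}\nabla F(\nabla F')^*. \tag{13}$$
On the representation of highest weight $\nu$, the eigenvalue of $-\Delta$ is $\sum_i\nu_i^2+\sum_{i<j}(\nu_i-\nu_j)$.

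For $a\ge0$ and $0\le b<M$, let $\sigma_{ab}$ be $(-1)^b$ times the character of the hook $(a+1,1^b)$. With $t=a+b+1$, its eigenvalue is $t(M+a-b)$. We use the standard identities
$$\operatorname{tr}U^t=\sum_{a+b+1=t}\sigma_{ab},\qquad\frac{\det(1-yU)}{\det(1-xU)}=1+(x-y)\sum_{a,b}x^ay^b\sigma_{ab}. \tag{14}$$
Put $v_{ab}=(M+a-b)/M$ and $\chi_{ab}=\sigma_{ab}(A)/\sigma_{ab}(1)\in[-1,1]$. Schur orthogonality, together with (13) and $\nabla\operatorname{tr}U^t=itU^t$, gives
$$k_M(\alpha,t):=\frac1M\mathbb E\operatorname{tr}U^t\,\overline{\operatorname{tr}(UA)^t}=\frac1M\sum_{a+b+1=t}\chi_{ab},$$
$$P_M(\alpha,t):=\frac1M\mathbb E\operatorname{tr}U^t(UA)^{-t}=\frac1t\sum_{a+b+1=t}v_{ab}\chi_{ab}.$$

**Lemma 4.** *If $\tau=t/M\prec1$, then $k_M-k(q,\tau)$ and $P_M-P(q,\tau)$ are $O_\prec((1+q)^4m^{-1/2})$.*

*Proof.* Let $(n_1,\dots,n_M)$ be a weight of the hook representation, chosen uniformly with multiplicity. Pair each channel $j$ of step $e_i$ with a channel $j'$ of step $-e_i$. The law of the weight is invariant under permutations, so
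$$\chi_{ab}=\mathbb E\prod_{\text{pairs}}\cos\big(\alpha_i(n_j-n_{j'})\big).$$

We compare this law with that of independent variables, each the sum of a geometric variable of mean $(a+1)/M$ and an independent Bernoulli variable of mean $b/M$. The event that the two totals equal $a+1$ and $b$ has probability at least $M^{-C}$. Conditioned on it, the vector is a uniform weight of $\mathrm{Sym}^{a+1}\otimes\Lambda^b$. The hook occupies a fraction $(a+1)(M-b)/(Mt)$ of that space. Its weight law therefore has density at most $M^{C}$ with respect to the independent law, and bounds $\prec$ transfer to it.

The independent variables have variance $\tau(v_{ab}+1/M)$. Hence $n_j\prec1$ and, in each direction, $\sum(n_j-n_{j'})^2=2m\tau v_{ab}+O_\prec(\sqrt m)$. Since $|\cos s-e^{-s^2/2}|\le s^4$,
$$\chi_{ab}=e^{-q^2\tau v_{ab}/2}+O_\prec\big((1+q)^4m^{-1/2}\big).$$
The numbers $v_{ab}$ are the midpoints of a partition of $[|1-\tau|,1+\tau]$ with mesh $2/M$. Thus $k_M$ and $P_M$ are Riemann sums for (4), up to the stated error. ∎

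### C. Decorrelation of the eigenvectors

**Lemma 5.** $\operatorname{tr}H(z;U)H(w;UA)\prec M^2(1+q)^{-2}$.

*Proof.* For a Haar matrix, every arc of length $l$ contains $Ml/2\pi+O_\prec(1)$ eigenvalues [16]. This gives $\operatorname{tr}H\prec M$ and $\operatorname{tr}|G|\prec M$. The spectral weights of a fixed unit vector $\phi$ are uniform on the simplex and independent of the eigenvalues. Therefore
$$\langle\phi,G\phi\rangle\prec1,\qquad\langle\phi,H\phi\rangle^{-1}\prec1. \tag{15}$$
To see the second bound, use $H\ge\eta/4$ if $\eta\ge M^{-\delta}$. Otherwise take the arc of length $l=M^\delta\eta$ centred at the maximum of $H$. With overwhelming probability it carries weight at least $l/C$, and on it $H\ge\eta/(Cl^2)$.

Choose an eigenpair $(\lambda,\psi)$ of $U$ uniformly. By Weyl's formula, $\psi$ is uniform on the sphere. Given $(\lambda,\psi)$, the restriction $U_\perp$ to $\psi^\perp$ has density $|\det(\lambda-U_\perp)|^2/M$ with respect to Haar measure. Under Haar measure the fourth moment of this determinant is $M(M+1)^2(M+2)/12$ [17]. By Cauchy–Schwarz, we may take $U_\perp$ to be Haar when proving a bound $\prec$.

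Let $\alpha\ne0$ and $\zeta=\langle\psi,A\psi\rangle$. At least half of the channels have step zero, so with overwhelming probability
$$s^2:=1-|\zeta|^2=\sum_{j,l}|\psi_j|^2|\psi_l|^2\big(1-\cos\alpha\cdot(X_j-X_l)\big)\ge\frac{q^2}{CM}.$$
Define the unit vector $\phi\perp\psi$ by $\psi^*A=\zeta\psi^*+s\phi^*$. Let $A_1$ act as $\begin{pmatrix}\zeta&s\\ s&-\bar\zeta\end{pmatrix}$ on the span of $\psi,\phi$ and as the identity elsewhere. Then $AA_1^{-1}$ fixes $\psi$. Hence $UA=(\lambda\oplus\tilde U)A_1$, where $\tilde U$ is Haar on $\psi^\perp$.

Write $\langle\phi,G(w;\tilde U)\phi\rangle=1/(1-h)$. The Schur complement formula gives
$$\langle\psi,G(w;UA)\psi\rangle=\frac1{1-wf},\qquad f=\lambda\frac{\zeta+h}{1+\bar\zeta h}.$$
We have $1-|h|^2=\langle\phi,H\phi\rangle/|\langle\phi,G\phi\rangle|^2$, evaluated at $(w;\tilde U)$, and (15) bounds this from below. Thus
$$\langle\psi,H(w;UA)\psi\rangle=\frac{1-|wf|^2}{|1-wf|^2}\le\frac4{1-|f|^2}\le\frac{16}{s^2(1-|h|^2)}\prec\frac M{q^2}.$$
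The left side is also $\prec M$, for every $\alpha$. A union bound covers all eigenvectors of $U$, and $\operatorname{tr}H(z;U)\prec M$ completes the proof. ∎

Since $g(z)=\int_0^1zU\,G(rz)^2\,dr$, we have
$$|g(z)|\le Z(z):=|z|\int_0^1\frac{H(rz)}{1-r^2|z|^2}\,dr .$$
The integral costs only a logarithm. So Lemma 5 also holds with either factor $H$ replaced by $Z$, and one then gains the factor $|z|$ or $|w|$. We also use $|\operatorname{tr}FF'^*|\le\operatorname{tr}|F||F'|$ for normal matrices $F,F'$.

### D. The resolvent of the periodic crystal

In one Bloch sector, $M^{-1}\operatorname{tr}g$ has fluctuations of order one. We now show that its average over the sectors is small, in every moment.

**Lemma 6.** *For $U_0$ we have $\|g_{xy}\|_2\prec M\varepsilon$, $\|g_{xy}\|\prec M\varepsilon^2$ and $\mu_x\prec\varepsilon$. Moreover*
$$\mathbb E\operatorname{tr}g(z;U)\,\overline{\operatorname{tr}g(w;UA)}\prec M^2(1+q)^{-2}. \tag{16}$$

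*Proof.* We have $g_{xy}=\langle e^{i\theta\cdot(x-y)}g(\theta)\rangle_\theta$. By Lemma 5 and (12),
$$\|g_{xy}\|_2^2\le\langle\operatorname{tr}Z(\theta)Z(\theta')\rangle_{\theta,\theta'}\prec M^2\varepsilon^2.$$
By normality and Cauchy–Schwarz, $\|g_{xy}\|\le\|\langle Z(\theta)\rangle_\theta\|$. This equals the norm of the block Gram matrix with entries $N^{-d}Z(\theta)^{1/2}Z(\theta')^{1/2}$. Schur's test bounds it by $\max_\theta\langle(\operatorname{tr}Z(\theta)Z(\theta'))^{1/2}\rangle_{\theta'}\prec M\varepsilon^2$.

For the trace we solve the equation $-\Delta\Phi=z\partial_z\operatorname{tr}g$ on $U(M)$. By (14), a solution is
$$\Phi=\sum_{a,b}\frac{z^{a+b+1}\sigma_{ab}}{M+a-b}=\int_0^1\Big(r^M-\prod_{j=1}^M\frac{r-z\lambda_j}{1-rz\lambda_j}\Big)\frac{dr}{1-r^2}.$$
Here $\lambda_j$ are the eigenvalues of $U$, and the second form follows from (14) with $x=rz$ and $y=z/r$.

The product is a Blaschke product, so each factor has modulus at most one. Its derivative in $\arg\lambda_j$ is therefore at most $|z|(1-r^2)/|1-rz\lambda_j|^2$ in modulus. Hence $\nabla\Phi$ is diagonal in the eigenbasis of $U$ and obeys the deterministic bound $|\nabla\Phi|\le Z(z)$. Also
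$$|\nabla(z\partial_z\operatorname{tr}g)|=|zU(1+zU)G^3|\le4|z|H/\eta^2 .$$

Let $f=z\partial_z\mu_x$ and $\Phi_0=M^{-1}\langle\Phi(U(\theta))\rangle_\theta$, both regarded as functions of $u$. Then $f=-\Delta\Phi_0$. Lemma 5 and (12) give $\|\nabla\Phi_0\|_2\prec|z|\varepsilon$ and $\|\nabla f\|_2\prec|z|\varepsilon/\eta^2$. By (13),
$$\mathbb E|f|^{2n}\le2n\,\mathbb E\big[|f|^{2n-2}\|\nabla\Phi_0\|_2\|\nabla f\|_2\big].$$
Hölder's inequality yields $f\prec|z|\varepsilon/\eta$. Consequently $\mu_x=\int_0^1f(rz)\,dr/r\prec\varepsilon$.

In the same way, (13) bounds the covariance of $z\partial_z\operatorname{tr}g(z;U)$ and $w\partial_w\operatorname{tr}g(w;UA)$ by $O_\prec(|zw|M^2(1+q)^{-2}\eta_w^{-2})$. By symmetry, $\eta_w^{-2}$ can be replaced by $\eta_z^{-2}$, and hence by $(\eta_z\eta_w)^{-1}$. Two radial integrations give (16). ∎

The propagator of the periodic crystal also averages itself. Put
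$$Y(\alpha;z,w)=M^{-2}\big\langle\operatorname{tr}g(z;U(\theta))\,g(w;U(\theta+\alpha))^*\big\rangle_\theta .$$
Lemma 5 gives $Y\prec(1+q)^{-2}$. The following bound is proved in the Appendix.

**Lemma 7.** $\mathbb E|Y-\mathbb EY|\prec\varepsilon^{1/12}(1+q)^{-3/2}$.

## III. ADDING DISORDER – A FLOW FOR THE RESOLVENT

For $0\le\rho\le\Gamma$, all resolvents now refer to $U_\rho$ at the point $z_\rho=ze^{-(\Gamma-\rho)/2M}$. With this choice $d(z_\rho U_\rho)=i\,dW\,z_\rho U_\rho$, and Itô's formula gives
$$dg=iG\,dW\,g-M^{-1}G\mu g\,d\rho. \tag{17}$$
Put $\beta=1/(\vartheta+\Gamma-\rho)$. Then $1/\eta\le2M\beta$, and for every constant $C$,
$$\exp\Big(C\int_0^\Gamma\beta\,d\rho\Big)=(1+\Gamma/\vartheta)^C\prec1. \tag{18}$$

We write $\mathbb E_B$ and $\operatorname{Var}_B$ for the mean and variance over the disorder at fixed $u$. The Poincaré inequality for the heat kernel on a manifold of nonnegative Ricci curvature [18] reads here
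$$\operatorname{Var}_BF(U_\rho)\le\rho M^{-2}\,\mathbb E_B\sum_v\|(\nabla F)_{vv}\|_2^2 . \tag{19}$$

### A. A priori bounds

**Lemma 8.** *Uniformly in $\rho\le\Gamma$, we have $\|g_{xy}\|_2\prec M\varepsilon$, $\mu_x\prec\varepsilon$ and $\|g_{xy}\|\prec M\varepsilon^{3/2}$.*

*Proof.* Let $\xi_{xy}=g_{xy}/M$. Stop the flow when some $\|\xi_{xy}\|_2$ or $|\mu_x|$ reaches $\varepsilon^{1/2}$. Until then, the second bound in (10) shows that the drift of $\xi_{xy}$ has Hilbert–Schmidt norm at most $C\beta\varepsilon$. Its quadratic variation grows at the rate
$$\sum_v\omega_{xv}\|\xi_{vy}\|_2^2,\qquad\omega_{xv}=M^{-2}\|G_{xv}\|_2^2 .$$
By the first bound in (10), the row and column sums of $\omega$ are at most $C\beta$.

Let $V=\sum_x(\varepsilon^2+\|\xi_{xy}\|_2^2)^n$. Itô's formula and Young's inequality bound the drift of $V$ by $C_n\beta V$. So $Ve^{-C_n\int\beta}$ is a nonnegative supermartingale. Its maximal inequality, Lemma 6 and (18), with $n$ arbitrary, give $\|\xi_{xy}\|_2\prec\varepsilon$ up to the stopping time.

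The quadratic variation of $\mu_x$ grows at the rate $M^{-4}\sum_v\|g_{vx}G_{xv}\|_2^2\prec\varepsilon^2$, so its martingale part is $\prec\varepsilon$. By the first bound in (10), its drift is at most $C\beta\max_v|\mu_v|$. Gronwall's inequality gives $\mu_x\prec\varepsilon$. With overwhelming probability the flow is therefore never stopped, and (11) holds throughout.

It remains to bound the operator norm. The initial value of $g_{xy}$ and its drift are both $\prec M\varepsilon^2$, by Lemma 6 and (11). Its martingale part $\mathcal M$ satisfies
$$\Big\|\frac{d\mathcal M\,d\mathcal M^*}{d\rho}\Big\|=M^{-2}\Big\|\sum_v\|g_{vy}\|_2^2\,G_{xv}(G_{xv})^*\Big\|\prec\varepsilon^2\|\Pi_xG\|^2\prec M^2\varepsilon^3,$$
and the same bound holds for $d\mathcal M^*d\mathcal M$.

Let $\mathcal N$ be a Hermitian martingale of size $2M$, started at zero, with $(d\mathcal N)^2\le b\,d\rho$. The drift of $\operatorname{tr}\mathcal N^{2n}$ is at most $n(2n-1)b\operatorname{tr}\mathcal N^{2n-2}$, so $\|\mathcal N\|\prec\sqrt b$. Apply this to the stopped Hermitian dilation of $\mathcal M$. ∎

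### B. The disorder average of the trace

Write $\mu_x'=z\partial_z\mu_x$, and note that $z\partial_zg=gG$. The trace of (17) is
$$d\operatorname{tr}g=i\operatorname{tr}(dW\,gG)-R\,d\rho,\qquad R=\sum_x\mu_x\mu_x'. \tag{20}$$
Let $\mu^0(\zeta)=(N^dM)^{-1}\operatorname{tr}g(\zeta;U_0)$ and $\mu^1(\zeta)=-(\Gamma/M)\,\mu^0\,\zeta\partial_\zeta\mu^0$. By Lemma 6, $\mu^0\prec\varepsilon$ and $\mu^1\prec\varepsilon^2$ on the whole disc $|\zeta|\le e^{-\vartheta/M}$.

**Lemma 9.** $(N^dM)^{-1}\mathbb E_B\operatorname{tr}g(z;U_\Gamma)=(\mu^0+\mu^1)(ze^{-\Gamma/2M})+O_\prec(\varepsilon^3)$.

*Proof.* By (19), (10) and the operator-norm bound of Lemma 8,
$$\operatorname{Var}_B\mu_x\le\Gamma M^{-4}\,\mathbb E_B\sum_v\|g_{vx}\|^2\|G_{xv}\|_2^2\prec\varepsilon^3 .$$
Cauchy's formula then gives $\operatorname{Var}_B\mu'_x\prec M^2\varepsilon^3$. By translation invariance, $\bar\mu=\mathbb E_B\mu_x$ does not depend on $x$. Averaging (20) gives
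$$\partial_\rho\bar\mu=-M^{-1}\bar\mu\,z\partial_z\bar\mu+O_\prec(\varepsilon^3).$$
The right side is $\prec\varepsilon^2$, so $\bar\mu=\mu^0(z_0)+O_\prec(\varepsilon^2)$. Insert this on the right and integrate. ∎

### C. The ladder

Define the $N^d\times N^d$ matrix
$$T_{xy}(\rho)=M^{-2}\operatorname{tr}g_{xy}(z_\rho)\,\big(g_{xy}(w_\rho)\big)^* .$$
At $\rho=0$ it is translation invariant, with Fourier symbol $Y(\alpha;z_0,w_0)$.

Let $\bar T_0=\mathbb ET(0)$. The law of $u$ is invariant under $u\mapsto e^{i\varphi}u$, so only equal powers of $z_0$ and $\bar w_0$ contribute to $\bar T_0$. By unitarity, its absolute row and column sums are at most $M^{-1}\sum_{t\ge1}|z_0w_0|^t\le1/(\Gamma+2\vartheta)$. Hence $\bar T=\bar T_0(1-\rho\bar T_0)^{-1}$ solves $\partial_\rho\bar T=\bar T^2$ and has absolute row and column sums at most $\beta$. Its symbol is
$$\hat T(\alpha,\rho)=\frac{\mathbb EY(\alpha;z_0,w_0)}{1-\rho\,\mathbb EY(\alpha;z_0,w_0)} .$$

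**Lemma 10.** *Uniformly in $\rho\le\Gamma$ and $\alpha$,*
$$\mathbb E\max_{x,y}|T_{xy}-\bar T_{xy}|\prec\varepsilon^{2+1/12},\qquad\mathbb E\Big|\sum_xe^{i\alpha\cdot x}T_{x0}-\hat T(\alpha,\rho)\Big|\prec\varepsilon^{1/12}.$$

*Proof.* By (17), $dT_{xy}$ has three parts. The covariation of the two factors contributes
$$(T^2)_{xy}+M^{-1}\big(1+\mu_x(z_\rho)+\overline{\mu_x(w_\rho)}\big)T_{xy}=(T^2)_{xy}+O_\prec(\varepsilon^2/M).$$
The drift of either factor contributes at most $M^{-3}\|(G\mu g)_{xy}\|_2\|g_{xy}\|_2\prec\varepsilon^3$. The martingale from either factor has quadratic variation rate
$$M^{-6}\sum_v\|g_{vy}(g_{xy})^*G_{xv}\|_2^2\le M^{-6}\max_v\|g_{vy}\|_2^2\,\|g_{xy}\|_2^2\,\|\Pi_xG\|^2\prec\varepsilon^5 .$$
So $D=T-\bar T$ satisfies, entry by entry,
$$D(\rho)=D(0)+\int_0^\rho(TD+D\bar T)+O_\prec(\varepsilon^{5/2}).$$
By (10), the absolute row and column sums of $T$ are at most $C\beta$ with overwhelming probability. Lemma 7 and (12) give $\mathbb E\max|D_{xy}(0)|\prec\varepsilon^{2+1/12}$. Gronwall's inequality and (18) prove the first bound.

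For the second, put $\Omega=\sum_xe^{i\alpha\cdot x}\Pi_x$ and
$$F_y=\sum_xe^{i\alpha\cdot x}T_{xy}=M^{-2}\operatorname{tr}\big(\Pi_y\,g(w_\rho)^*\,\Omega\,g(z_\rho)\big).$$
The covariation contributes $(FT)_y+O_\prec(1/M)$. Each drift term is at most $M^{-3}\|G\|\|\mu\|\|g\Pi_y\|_2^2\prec\varepsilon$. Each martingale has quadratic variation rate at most $M^{-6}\|G\|^2\|g\Pi_yg^*\|_2^2\prec\varepsilon^2$. Thus $\delta_y=F_y-e^{i\alpha\cdot y}\hat T$ satisfies
$$\delta(\rho)=\delta(0)+\int_0^\rho(\delta T+\hat T\delta)+O_\prec(\varepsilon).$$
Lemma 7 and Gronwall's inequality finish the proof. ∎

### D. The fluctuations of the trace

**Lemma 11.** *For $d=1$ and $\rho=\Gamma$,*
$$\mathbb E\operatorname{Cov}_B\big(\operatorname{tr}g(z),\operatorname{tr}g(w)\big)=-z\partial_z\,\bar w\partial_{\bar w}\sum_\alpha\log\big(1-\Gamma\,\mathbb EY(\alpha;z_0,w_0)\big)+O_\prec(NM^2\varepsilon^{2+1/12}),$$
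*where the second argument of the covariance is conjugated.*

*Proof.* The martingales in (20) have covariance
$$\int_0^\Gamma\sum_xz\partial_z\,\bar w\partial_{\bar w}\,\mathbb ET_{xx}\,d\rho .$$
Since $\sum_x\bar T_{xx}=\sum_\alpha\hat T$, Lemma 10 and Cauchy's formula turn this into the stated expression. In particular, the variance of each martingale is $\prec NM^2\varepsilon^2$.

The drift has gradient $\nabla R=iM^{-1}g(\mu'+G\mu+\mu g)G$. The middle factor has norm $\prec M\varepsilon$, so (11) gives $\|(\nabla R)_{vv}\|_2\prec M^2\varepsilon^2$. By (19), $\operatorname{Var}_BR\prec NM^2\varepsilon^4$. By Cauchy–Schwarz, all terms of the covariance that involve $R$ are $\prec NM^2\varepsilon^3$. ∎

## IV. THE FORM FACTOR AND THE SPREADING OF A WAVE PACKET

### A. The scaling functions

Let $v_\tau$ be a random variable with density $v/2\tau$ on $[|1-\tau|,1+\tau]$, so that $P=\mathbb Ee^{-q^2\tau v_\tau/2}$. Cut $[0,\tau]$ at the points of a Poisson process of rate $\Gamma$. Let $\tau_i$ be the lengths of the pieces, and put $\Sigma=\sum_i\tau_iv_{\tau_i}$ with independent $v_{\tau_i}$. Let $\Sigma^\circ$ be the same sum for a circle of length $\tau$. Conditioning on the number of cuts shows that (7) is equivalent to
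$$P_\Gamma=\mathbb E\,e^{-q^2\Sigma/2},\qquad k_\Gamma=\tau\,\mathbb E\big[e^{-q^2\Sigma^\circ/2};\text{ at least one cut}\big]. \tag{21}$$
Clearly $\Sigma^\circ\le\tau(1+\tau)$. Since $\mathbb Ev_\tau^{-1}=\min(1,1/\tau)$, Jensen's inequality gives $\mathbb E[\tau/\Sigma^\circ;\text{ at least one cut}]\le1$.

*Proof of Proposition 3.* The function $\varsigma(\tau)=\tau\,\mathbb Ev_\tau$ equals $\tau+\tau^3/3$ for $\tau\le1$ and $\tau^2+1/3$ for $\tau\ge1$. Thus $\varsigma'(0)=1$ and $\varsigma''=2\min(\tau,1)$. By the law of large numbers, $\Sigma/\tau$ and $\Sigma^\circ/\tau$ converge in probability to
$$\Gamma^2\int_0^\infty e^{-\Gamma s}\varsigma(s)\,ds=1+2\int_0^\infty e^{-\Gamma s}\min(s,1)\,ds=\mathcal D .$$
This gives the limit of $P_\Gamma$. Integrating $k_\Gamma$ over $dq/2\pi$ replaces the exponential in (21) by $(2\pi\Sigma^\circ)^{-1/2}$. The bound on $\mathbb E[\tau/\Sigma^\circ]$ provides uniform integrability. ∎

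The same formulas, together with (4) and (5), show that $\sum_qk$ and $\sum_qk_\Gamma$ are at most $C(1+L)(1+\tau)$. They also give
$$k\ge\min(\tau,1)\,e^{-q^2\tau(1+\tau)/2},\qquad k_\Gamma\ge\tau(1-e^{-\Gamma\tau})\,e^{-q^2\tau(1+\tau)/2}.$$
Let $\tau_0=\inf I$. Treating the cases $\Gamma\tau_0\le1$ and $\Gamma\tau_0>1$ separately, we obtain
$$\int_I\mathcal K\,d\tau\ge M^{-o(1)}(1+L)\big(e^{-\Gamma\tau_0}+1/N\big). \tag{22}$$

### B. From resolvents to time windows

Take $\vartheta=1/(1+\sup I)$. We write $\mathcal L$ both for the Laplace transform of a function of $\tau$ and for the transform $M^{-1}\sum_{t\ge1}e^{-pt/M}a_t$ of a sequence. If $z\bar w=e^{-p/M}$, then $\mathbb EY(\alpha;z,w)=\mathcal LP_M(p)$, and the left side of (16) is $M^2\mathcal Lk_M(p)$. Replacing $z,w$ by $z_0,w_0$ shifts $p$ to $p+\Gamma$.

For $\operatorname{Re}p\ge2\vartheta$ and $|p|\prec M^{1/2}$,
$$|\mathcal LP_M-\mathcal LP|+|\mathcal Lk_M-\mathcal Lk|\prec\varepsilon^{1/12}(1+q)^{-3/2}. \tag{23}$$
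Indeed, times $\tau>(\log M)^2/\vartheta$ are negligible. Below that time, $k$ and $P$ are Lipschitz in $\tau$ with constant $\prec1+q^2$. So Lemma 4 bounds the left side by $O_\prec((1+q)^4m^{-1/2})$. All four transforms are also $\prec(1+q)^{-2}$, by Lemma 5, (16) and the inequality $k,P\le\min(1,2/(q^2\tau))$. The geometric mean of the two bounds, with weights $1/12$ and $11/12$, gives (23). The last inequality also shows that $\mathcal Lk$ and $\mathcal LP$ themselves obey the bound in (23) when $q$ lies outside the Brillouin zone.

**Lemma 12.** *Let $a_t\ge0$ be a possibly random sequence, and let $|a(\tau)|\le b(1+\tau)$. Suppose that $\mathbb E|\mathcal La_t-\mathcal La|\prec b\varepsilon^{1/12}$ for $\operatorname{Re}p=2\vartheta$ and $|\operatorname{Im}p|\le M^{1/2}$. Then, for $\tau\le1/\vartheta$,*
$$\mathbb E\Big|\frac1M\sum_{1\le t\le M\tau}a_t-\int_0^\tau a\Big|\prec b\varepsilon^{1/12}.$$

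*Proof.* On the positive axis, enclose the indicator of $[0,\tau]$ between two smooth compactly supported functions $f_\pm$, smoothed on the scale $M^{-1/4}$. The Fourier transform of $e^{2\vartheta s}f_\pm(s)$ has $L^1$ norm $\prec1$ and is negligible at frequencies above $M^{1/2}$. At those frequencies use $|\mathcal La_t(p)|\le\mathcal La_t(2\vartheta)$. Fourier inversion proves the estimate for $f_\pm$, and positivity of $a_t$ transfers it to the indicator. ∎

### C. Proof of Theorem 2

Set $\rho=\Gamma$ in the second bound of Lemma 10, and average over a common rotation of $z$ and $w$. The random term becomes the transform of the sequence $\sum_xe^{i\alpha\cdot x}Q_t(x)$. By (23), the deterministic term equals
$$\frac{\mathcal LP(p+\Gamma)}{1-\Gamma\mathcal LP(p+\Gamma)}=\mathcal LP_\Gamma(p)$$
up to $O_\prec(\varepsilon^{1/12})$. Here we used that the denominators have modulus at least $2\vartheta/(\Gamma+2\vartheta)$. The sequence is bounded by one. Apply Lemma 12 to one plus its real part and to one plus its imaginary part. ∎

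### D. Proof of Theorem 1

Now $d=1$, and $N\varepsilon^2$ is comparable to $1+L$. Split the form factor as
$$K=K_{\rm coh}+K_{\rm inc},\qquad K_{\rm coh}=\frac{\mathbb E|\mathbb E_B\operatorname{tr}U_\Gamma^t|^2}{NM},\qquad K_{\rm inc}=\frac{\mathbb E\operatorname{Var}_B\operatorname{tr}U_\Gamma^t}{NM}.$$

*The incoherent part.* By phase invariance, the left side of Lemma 11 is $NM^2\mathcal LK_{\rm inc}(p)$. On the right side, $z\partial_z\,\bar w\partial_{\bar w}=M^2\partial_p^2$. By (7),
$$\mathcal Lk_\Gamma=-\partial_p^2\log\big(1-\Gamma\mathcal LP(p+\Gamma)\big).$$
We use (23), Cauchy's formula in $p$, the bound $\sum_q(1+|q|)^{-3/2}\le C(1+L)$, and Lemma 12. The result is
$$\frac1M\sum_{t/M\in I}K_{\rm inc}=\frac1N\int_I\sum_qk_\Gamma\,d\tau+O_\prec\Big(\frac{1+L}N\,\varepsilon^{1/12}\Big). \tag{24}$$

*The coherent part.* For random sequences put $\|a\|_I^2=\mathbb E\sum_{t/M\in I}|a_t|^2$. Let
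$$a_t=\frac{\mathbb E_B\operatorname{tr}U_\Gamma^t}{NM},\qquad a^0_t=e^{-\Gamma t/2M}\,\frac{\operatorname{tr}U_0^t}{NM},\qquad e_0=e^{-\Gamma\tau_0/2}.$$
Then $M^{-1}\sum_{t/M\in I}K_{\rm coh}=N\|a\|_I^2$. The form factor of $U_0$ is $\sum_\alpha k_M(\alpha,t)$. So (23), Lemma 12 and partial summation give
$$N\|a^0\|_I^2=\int_Ie^{-\Gamma\tau}\sum_qk\,d\tau+O_\prec\big((1+L)e_0^2\varepsilon^{1/12}\big). \tag{25}$$
In particular, $\|a^0\|_I\prec e_0\varepsilon$.

Compare Taylor coefficients in Lemma 9. Apply Parseval's identity on the circle of radius $e^{-\vartheta/M}$, once to $\mu^1$ and once to the remainder. The coefficients of $\mu^1$ enter with the damping factor $e^{-\Gamma t/2M}$, so
$$\|a-a^0\|_I\prec e_0\varepsilon^2+\varepsilon^3 .$$
Consequently
$$N\|a\|_I^2-N\|a^0\|_I^2\prec(1+L)(e_0+\varepsilon^2)(e_0\varepsilon+\varepsilon^2). \tag{26}$$

The metallic condition and $N\ge M^\kappa$ give $\varepsilon^2\le2M^{-\kappa/2}N^{-1/2}$. The errors in (24)–(26) are therefore
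$$\prec\big(\varepsilon^{1/12}+M^{-\kappa/2}\big)(1+L)\big(e_0^2+1/N\big).$$
Comparison with (22) proves the theorem. ∎

## V. RELATION TO THE SEMICLASSICAL THEORY AND DISCUSSION

For $\tau\ll1$ the variable $v_\tau$ is close to one. Setting $v_\tau=1$ gives $k=\tau e^{-q^2\tau/2}$ and, by (21), $k_\Gamma=(1-e^{-\Gamma\tau})k$. Then (8) becomes exactly the semiclassical formula (6).

Theorem 1 shows which parts of (6) survive beyond the Heisenberg time of the cell. The exponential damping does: the factor $e^{-\Gamma\tau}$ multiplies the entire periodic form factor, including its van Hove tail. The classical return probability does not. For fixed $\Gamma>0$ and $\log N\ll\tau\ll L^2$, within the range of the theorem, the smoothed form factor is
$$K\simeq\sqrt{\frac{\tau}{4\pi m\,\mathcal D}} .$$
Formula (6) gives this expression with $\mathcal D=1$. Long after the band peak has disappeared, the chain thus has the spectral correlations of a wire whose conductance is larger than the classical one by the factor $\mathcal D$.

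By Theorem 2, the same factor governs transport in every dimension. For small $\Gamma$ it has the Drude form $\mathcal D\simeq2/\Gamma$. For large $\Gamma$ it saturates, with $\mathcal D\simeq1+2/\Gamma^2$. A sum of a Drude term and a constant is the empirical parallel-resistor formula for resistivity saturation [19], which has been studied in many-band models [20, 21]. In (9) the Drude term is modified once the scattering rate reaches the band spacing. The value of $\mathcal D$ is what one would guess by damping the velocity correlations of the periodic system [4, 5] at the rate $\Gamma$. Theorem 2 shows that this relaxation-time rule is asymptotically exact for the static disorder (1).

We have not treated times comparable to the Heisenberg time of the whole chain, $\tau\sim N$. Nor have we treated time-reversal symmetry, with the doublet splittings studied in [1], a bounded number of channels, or disorder other than (1). The exponent $c$ is not optimized.

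## APPENDIX: PROOF OF LEMMA 7

Write $Y=\sum_nY_n$, where $Y_n(e^{i\varphi}u)=e^{in\varphi}Y_n(u)$. We treat separately the charges $n$ that are far from $M\mathbb Z$ and those that are close to it.

*Charges far from $M\mathbb Z$.* A representation of charge $n=\sum_i\nu_i$ has $n\equiv\sum_{j<M}j(\nu_j-\nu_{j+1})$ modulo $M$. Its Laplace eigenvalue is therefore at least
$$\sum_{j<M}j(M-j)(\nu_j-\nu_{j+1})\ge\tfrac12M\operatorname{dist}(n,M\mathbb Z).$$
Let a prime denote evaluation at $(w;U(\theta+\alpha))$. Then
$$\nabla Y=iM^{-2}\langle gg'^*G-G'^*gg'^*\rangle_\theta .$$
Each of the two averages is a diagonal block $(COC')_{00}$ for $U_0$, with $O$ translation invariant and $\|O\|\prec M$. By Lemma 6 and (11), $\|\nabla Y\|_2\prec M\varepsilon$. By (13), the charges with $\operatorname{dist}(n,M\mathbb Z)>\varepsilon M$ contribute $O_\prec(\varepsilon)$ to $\operatorname{Var}Y$.

*A single charge.* Let $J_{ts}=\operatorname{tr}U^t(UA)^{-s}$, with $t,s\ge1$. We claim that
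$$\operatorname{Var}J_{ts}\le C\big(q^2s^2/M+M+M^2/s\big). \tag{27}$$

Write $U=V\Lambda V^*$, with $V$ Haar on $SU(M)$ and independent of $\Lambda=\operatorname{diag}(\lambda_j)$. Then $\overline{J_{ts}}=\operatorname{tr}\Lambda^{-t}(\Lambda\tilde A)^s$, where $\tilde A=V^*AV$. Its gradient in $V$ is, up to a phase, the commutator of $\tilde A-1$ with a sum of $s$ unitaries. Since $\|A-1\|_2\le q$, this has Hilbert–Schmidt norm at most $2sq$. The spectral gap of $SU(M)$ is at least $M-1$. Hence $\operatorname{Var}(J_{ts}\mid\Lambda)\le Cq^2s^2/M$.

For the conditional mean, put $D_j=\lambda_j\partial/\partial\lambda_j$. We have $D_j\operatorname{tr}(\Lambda\tilde A)^s=s((\Lambda\tilde A)^s)_{jj}$ and $\mathbb E_V\sigma_{ab}(\Lambda\tilde A)=\chi_{ab}\sigma_{ab}(\Lambda)$. Differentiating (14) gives
$$D_j\sigma_{ab}=\lambda_j^{a+b+1}+\sum_{i=1}^a\lambda_j^i\sigma_{a-i,b}-\sum_{i=1}^b\lambda_j^i\sigma_{a,b-i}.$$
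It follows that
$$\overline{\mathbb E[J_{ts}\mid\Lambda]}=\gamma\operatorname{tr}U^{s-t}+\frac1s\sum_{a+b+1<s}\gamma_{ab}\,\sigma_{ab}\operatorname{tr}U^{s-t-(a+b+1)},\qquad|\gamma|\le1,\quad|\gamma_{ab}|\le2 .$$
In the sum, the terms with exponent zero have total squared $L^2$ norm at most $s(2M/s)^2$.

To expand the other terms we use Weyl's character formula. The irreducible characters are orthonormal and correspond to sets of $M$ occupied sites in $\mathbb Z$. The trivial character is the block $\{0,\dots,M-1\}$. A hook of size $l$ has one particle moved out of the block by $l$ sites. For $j\neq0$, multiplication by $\operatorname{tr}U^j$ moves one particle by $j$ sites in all allowed ways, with signs. Apart from the constant, two kinds of states result.

- *Two holes in the block.* There are at most $s^2M$ such states. Each comes from at most four hooks, so its coefficient is at most $8/s$.
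- *One hole in the block.* The charge is fixed, so there are at most $M$ such states. Each comes from at most two hooks of each size, namely those that share its hole or its particle. Including the first term, its coefficient is at most $5$.

Thus the variance of the conditional mean is at most $C(M+M^2/s)$, which proves (27).

*Conclusion.* The component $Y_n$ is an average over $\theta$ of variables distributed as $M^{-2}\sum_{t-s=n}z^t\bar w^sJ_{ts}$. Since $t+s\ge(|n|+s)/2$, the triangle inequality and (27) give
$$\operatorname{Var}Y_n\prec e^{-\vartheta|n|/M}(1+q)^2/M .$$
The charges with $\operatorname{dist}(n,M\mathbb Z)\le\varepsilon M$ therefore contribute $O_\prec(\varepsilon(1+q)^2)$ to $\operatorname{Var}Y$. Altogether, $\mathbb E|Y-\mathbb EY|\prec\varepsilon^{1/2}(1+q)$. The geometric mean of this bound and $Y\prec(1+q)^{-2}$, with weights $1/6$ and $5/6$, proves the lemma. ∎
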